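# Counterexamples cannot be thrown away: Tight memory bounds for consistent query learning of regular string and tree languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner with membership and equivalence queries can avoid contradicting earlier counterexamples by storing all of them. We show that, with polynomially many queries, this is optimal up to a constant factor. Let $n$ bound the number of states of the target, and let the counterexample size $m$ lie between a large multiple of $\log n$ and a polynomial in $n$. Over small fixed alphabets, put $\nu=n$ for trees of dimension at least two and $\nu=n/\log n$ for strings. If the learner carries $o(\nu m)$ bits across each equivalence query, an adaptive teacher can force it to submit $\Omega(\nu)$ hypotheses that are refuted by counterexamples it has already seen. Both bounds are tight. They hold for randomized learners with unlimited computing power and arbitrary hypotheses. For $m$ above a large multiple of $n\log n$ we also construct targets and teachers on which $L^*$ needs three equivalence queries, whereas every learner with polynomially many queries and $o(m)$ bits needs $\Omega(\nu)$.

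**Keywords:** Regular inference, queries, counterexamples, memory, lower bounds

## 1 Introduction

### 1.1 Keeping counterexamples

Regular string and tree languages can be identified from polynomially many membership queries (MQs) and equivalence queries (EQs), see [1, 2]. Kasprzik's meta-algorithm GENMULTI [3] covers this setting and several others for multi-dimensional trees. One of its features is a set $C$ of all counterexamples obtained so far. The teacher is asked an EQ only when no element of $C$ refutes the hypothesis. A similar idea appears in [4].

The reason given in [3] (footnote 3) is that a counterexample may hold distinctions that cannot yet be detected when it arrives. Subsection 3.7 of [3] credits the set $C$ with keeping the number of EQs minimal, and the Appendix compares four ways of extracting distinctions from a counterexample. For learning from a sample, footnote 7 counts the repeated recourse to the whole sample among the artefacts of the design.

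Up to $n$ counterexamples with $m$ nodes each take up $\Theta(nm)$ bits, which can be far more than the target itself. One may hope for a fifth method that examines a counterexample thoroughly with MQs, keeps a short digest, and loses nothing. We show that no such method exists.

### 1.2 Why is this not obvious?

Identification as such needs little memory. Rivest and Schapire [5] keep a single suffix of each counterexample, and the algorithm TTT [6] eventually replaces even these, so that its data structures are linear in the size of the automaton. Such learners may contradict an old counterexample. Learners that never do, such as $L^*$ [1] and $L^\#$ [7], retain their counterexamples in full. The lower bounds in [8–10] count queries, and to our knowledge it was not known whether this difference in memory is necessary.

Bounded example memory has been studied for learning in the limit [11]. Closest in spirit to our results are the theorems that certain statistical learners must memorize much of their data [12–14]. Those learners have no membership oracle. Ours can take a counterexample apart, modify the pieces, and test them. We therefore have to hide information that stays invisible under all such tests and becomes indispensable later.

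Several of our tools are standard. Password automata go back to Angluin [8]. The averaging in Lemma 4 is the usual argument for the index problem in one-way communication (see [15]). Describing a secret by the number of the query that finds it follows [16]. Section 4 is a form of pointer chasing (see [17]).

### 1.3 Overview of the results

Call an EQ *redundant* if an earlier counterexample already refutes its hypothesis. Assume a polynomial query budget, polynomially bounded $m$, and the alphabets of Section 2.

In Section 3 we show that, for $m$ above a large multiple of $\log n$, a learner with $\varepsilon\nu m$ bits can be forced into $\varepsilon\nu$ redundant EQs (Theorem 1). Known techniques give $O(\nu)$ EQs in total with $O(n\log n)$ bits, and no redundant EQ with $O(\nu m)$ bits (Theorem 2, proved in the Appendix). So in the worst case additional memory gains only a constant factor until it holds a constant fraction of all counterexamples.

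In Section 4 we count all EQs, for $m$ above a large multiple of $n\log n$. On suitable instances one stored counterexample makes the difference between three EQs and $\Omega(\nu)$ (Theorem 3). For strings, the same construction shows that a representative sample must be read $\Omega(n/\log n)$ times by a learner with $o(m/\log n)$ bits (Corollary 1).

## 2 Preliminaries

We use the notation of [3] for trees, contexts $e[\![s]\!]$, deterministic tree automata (DFTA), and the index $I_L$. An observation table $T$ has row labels $\mathrm{RED}\cup\mathrm{BLUE}$, column labels $E$, and automaton $\mathcal A_T$. Logarithms are binary, and $\mathrm{Ent}$ denotes Shannon entropy.

Our alphabet has a leaf symbol $a$ and four symbols $0,1,\#,\star$ of rank 1. In dimension $d=1$ there are no others, and trees are strings. For $d\ge2$ we add one symbol $f$ of rank 2. Only the ranks matter, so we omit tree domains. Let $\nu:=n/\log n$ for $d=1$ and $\nu:=n$ for $d\ge2$.

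**Definition 1.** *A $\mu$-bit learner works in rounds until an EQ is answered 'yes'. It starts a round with the round number, a* memo *of at most $\mu$ bits, and the counterexample that ended the previous round. In the first round the memo is empty and there is no counterexample. It asks MQs adaptively, writes a new memo, and ends the round with an EQ.*

The learner knows $n$ and $m$. Within a round its time and space are unlimited. MQs may have any size, and a hypothesis may be any tree language. A randomized learner may reread its random tape for free. Our hard distributions do not depend on the learner, so in the proofs we fix the tape and assume that the learner is deterministic.

**Definition 2.** *An EQ is* redundant *if its hypothesis misclassifies a counterexample received earlier. The* opening *of a run consists of the queries before the first EQ that is answered by 'yes' or by a counterexample with more than $m$ nodes.*

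All our lower bounds are attained within the opening.

**Parameters.** Fix an integer $\gamma\ge1$ and put
$$M:=n^\gamma,\qquad t:=2\gamma+2,\qquad \ell:=41t.$$
Constants in the lower bounds may depend on $\gamma$, and $n$ is sufficiently large.

Let $K$ be the field with $r=2^w$ elements. For $d=1$ let $F:=\{0,1\}$ and $\kappa:=w$. For $d\ge2$ let $F:=K$ and $\kappa:=1$. In both cases we identify $K$ with $F^\kappa$ as a vector space over $F$. Elements of $K$ are called *labels* and elements of $K^\ell$ are called *keys*. Both are words over $\Gamma:=F\cup\{\#,\star\}$.

Our targets will have at most $c_\gamma\kappa r$ states for a constant $c_\gamma$. We take the largest $r=2^w$ with $c_\gamma\kappa r\le n$. Then
$$r=\Theta(\nu),\qquad w=\Theta(\log n),\qquad M\le r^{t-2}.$$

**Words as trees.** For $d=1$, let $enc$ and $dec$ be the natural identifications between words over $\Gamma$ and trees.

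For $d\ge2$, view $F$ as the set of bit vectors of length $w$, and define $val(s)\in\Gamma$ as follows. If the root of $s$ is $a$, $\#$ or $f$, then $val(s)=\#$. If it is $\star$, then $val(s)=\star$. If $s=\beta[s']$ with $\beta\in\{0,1\}$, drop the first bit of $val(s')$ and append $\beta$, reading $\#$ and $\star$ as the zero vector. Every letter $x\in\Gamma$ is the value of an $f$-free tree $code(x)$ with at most $w+1$ nodes. Put
$$dec(f[s,s']):=dec(s)\,val(s'),\qquad enc(zx):=f[enc(z),code(x)].$$
Trees whose root is not $f$ decode to the empty word, and the empty word is encoded by $a$. Then $dec(enc(z))=z$.

**Lemma 1.** *If $L\subseteq\Gamma^*$ has a total DFA with $O(\kappa r)$ states, then $dec^{-1}(L)$ has a total DFTA with $O(\kappa r)$ states. A word made of $k\ge1$ labels or single letters is encoded with $O(kw)$ nodes.*

*Proof:* The size bound and the case $d=1$ are clear. For $d\ge2$, assign to a tree $s$ with root $f$ the DFA state reached on $dec(s)$, and assign to any other tree its value. The state of a tree is determined by its root and the states of its direct subtrees. We have added $r+2$ states. □

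From now on we specify a target as a word language $L$ and mean $dec^{-1}(L)$. An MQ for $s$ is an MQ for $dec(s)$. A hypothesis contains a word $z$ if it contains $enc(z)$, and returning $z$ means returning $enc(z)$.

## 3 The price of consistency

The teacher will hand out $r$ long positive counterexamples, each a list of records. In each list one secret record is an exception to a rule which the learner does not know yet. A linear hash makes the rule unlikely to show up in any MQ. When the teacher starts to enforce the rule, the learner can respect its old counterexamples only if it remembers the exceptions.

### 3.1 The target

A *segment* is a label followed by a key. A *record* is a key, called its *tag*, followed by $t$ segments. A word is *well-formed* if it consists of one segment, the *header*, followed by any number of records. These parts have fixed lengths, so the decomposition is unique.

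Choose $b=\Theta(m/w)$ such that a well-formed word with $b$ records is encoded with at most $m$ nodes. For $m$ above a suitable multiple of $\log n$ we have $b\ge1$. For $m\le M$ we can fix $b$ distinct tags, which we call $1,\dots,b$. Draw the following uniformly and independently:

- a key $u_i$ for each $i\in K$;
- a key $x_{i,\beta,j}$ for each $i\in K$, $1\le\beta\le b$, $1\le j\le t$;
- a tag $J\in\{1,\dots,b\}$ and vectors $\alpha_1,\dots,\alpha_t\in K^\ell$.

We write $u$, $X$ and $\alpha$ for the three families. With the scalar product over $K$, put
$$y_{i,j}:=x_{i,J,j},\qquad h_{i,j}:=\alpha_j\cdot y_{i,j}.$$
A segment $i\,x$ in position $j$ of a record is *forged* if $\alpha_j\cdot x=h_{i,j}$ and $x\ne y_{i,j}$.

Let $L^0$ be the set of well-formed words whose header is $i\,u_i$ for some $i$. The target $L$ arises from $L^0$ by removing every word whose first record with tag $J$ exists and has $t$ forged segments.

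**Lemma 2.** *$L$ has a total DFA with $O(\kappa r)$ states.*

*Proof:* The automaton tracks its position within the header or the current record. There are $O(\kappa)$ positions, and we show that $O(r)$ states per position suffice.

While reading a label it remembers the part read so far. In the header it then remembers $i$ and compares the input with $u_i$. Until a tag $J$ has been found it only remembers whether the current tag agrees with $J$ so far.

In segment $j$ of the first record with tag $J$ it remembers the label $i$ as long as the key agrees with $y_{i,j}$. From the first deviation on it remembers instead $\alpha_j\cdot x'-h_{i,j}\in K$, where $x'$ is the part of the key read so far, padded with zeros. By linearity this value can be updated without knowing $i$. The segment is forged iff there was a deviation and the final value is zero.

After a segment that is not forged, only the format remains to be checked. A format error, a wrong header, or $t$ forged segments lead to a failure state. □

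### 3.2 The teacher

Let $S_i$ be the set of well-formed words with tags $1,\dots,b$ in this order in which all segments, including the header, have label $i$. Let $D_i\subseteq S_i$ consist of the words with header $i\,u_i$ in which, for every $j$, the $j$th segment of record $J$ has a key $x$ with $\alpha_j\cdot x=h_{i,j}$. By the definition of $L$:

> $(*)$ A word of $D_i$ is in $L$ iff for some $j$ the $j$th segment of its record $J$ has the key $y_{i,j}$.

Let $c_i\in D_i$ be the word with key $x_{i,\beta,j}$ in segment $j$ of record $\beta$, for all $\beta$ and $j$. Let $c_i'\in D_i$ arise from $c_i$ by setting these keys to zero for $\beta\ne J$. Both words are in $L$. For a hypothesis $H$, let $\mathit{first}(H,S)$ be the lexicographically first word in $H\cap S$.

The teacher works in two phases. Each has one stage for every $i\in K$, in a fixed order.

- **Phase 1, stage $i$.** If $c_i\notin H$, return $c_i$ and end the stage. Otherwise let $z=\mathit{first}(H,S_i)$. If the header of $z$ is not $i\,u_i$, return $z$. Otherwise *resign*.
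- **Phase 2, stage $i$.** If $H\cap D_i=\emptyset$, return $c_i'$ and end the stage. Otherwise let $z=\mathit{first}(H,D_i)$. If $z\notin L$, return $z$. Otherwise call $i$ *guessed*, end the stage, and pass the same $H$ on to the next stage.

After resigning, or after the last stage, the teacher answers truthfully in any fixed way. Every word returned in the two phases is a counterexample with at most $m$ nodes.

### 3.3 The first phase

The *reference run* is the run in which MQs are answered according to $L^0$. It is cut off at the end of Phase 1, at a resignation, or after $M$ queries. It depends on $u$ and $X$, but not on $J$ or $\alpha$.

**Lemma 3.** *With probability at least $1-2/r$, the actual run begins with the reference run and the teacher does not resign in it.*

*Proof:* Fix $u$, $X$ and $J$, and consider an MQ of the reference run. Its answers under $L^0$ and $L$ can differ only if it has a first record with tag $J$, with segments $i_1x_1,\dots,i_tx_t$ such that $x_j\ne y_{i_j,j}$ for all $j$. In that case the $t$ values $\alpha_j\cdot(x_j-y_{i_j,j})$ are independent and uniform in $K$, and the answers differ only if all of them vanish. So the two runs diverge with probability at most $Mr^{-t}\le1/r$.

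To bound the probability of resigning in stage $i$, fix everything except $u_i$ and modify the reference run as follows. MQs whose header has label $i$ are answered 'no'. In stage $i$ the teacher always returns $\mathit{first}(H,S_i)$, and the run stops if there is no such word.

The modified run does not depend on $u_i$. Its MQs and counterexamples contain at most $M$ headers with label $i$. If $i\,u_i$ is not among them, the reference run agrees with the modified run until $c_i$ is returned, so there is no resignation in stage $i$. Summing over $i$, a resignation has probability at most $rMr^{-\ell}\le1/r$. □

### 3.4 The second phase

If the reference run completes Phase 1, let $V$ consist of the round number, memo and counterexample with which the next round starts. Otherwise let $V$ be a fixed dummy value. Thus $V$ is a function of $u$ and $X$.

The *continuation* is the run that starts from $V$, with MQs answered according to $L$ and the teacher in Phase 2. It is cut off at the end of that phase or after $M$ queries, and it is empty for the dummy value. It is determined by $V,u,J,\alpha$ and $Y:=(y_{i,j})_{i,j}$.

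**Lemma 4.** *If $\mu\le rbtw$, the expected number of labels guessed in the continuation is at most $r/10$.*

*Proof:* We bound the entropy of $Y$ from both sides.

Given $u$, the counterexample in $V$ is described by $bt\ell w$ bits. Hence, for large $r$,
$$\mathrm{Ent}(V\mid u)\le\mu+2+tw+bt\ell w\le2rbtw.$$
Let $X_\beta:=(x_{i,\beta,j})_{i,j}$, so that $Y=X_J$. Since $(J,\alpha)$ is independent of $(u,X,V)$,
$$\mathrm{Ent}(Y\mid V,u,J,\alpha)=\frac1b\sum_{\beta=1}^b\mathrm{Ent}(X_\beta\mid V,u)\ge\frac1b\,\mathrm{Ent}(X\mid V,u)\ge rt\ell w-2rtw.\tag{1}$$

Say that an MQ *proposes* the key $x$ for the pair $(i,j)$ if its word is well-formed and its first record with tag $J$ has the segment $i\,x$ in position $j$. An EQ with hypothesis $H$ proposes $x$ for $(i,j)$ if $\mathit{first}(H,D_i)$ exists and has this property. Each query proposes at most one key for each pair.

A pair $(i,j)$ is *exposed* if $y_{i,j}$ is proposed for it by a query of the continuation that is asked while $c_i'$ has not been returned. Let $g$ be the number of exposed pairs. By $(*)$, every guessed label occurs in an exposed pair, so it suffices to bound $\mathbb E[g]$.

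Encode $Y$ by the following data:

- all values $h_{i,j}$ ($rtw$ bits);
- one bit per pair saying whether it is exposed ($rt$ bits);
- for each exposed pair, the number of the first query that exposes it ($tw$ bits each);
- for each other pair, the key $y_{i,j}$ ($\ell w$ bits each).

A decoder who knows $V,u,J,\alpha$ obtains the sets $D_i$ from the $h_{i,j}$ and replays the continuation. At each query it first reads off the keys that are exposed there for the first time. Suppose that $y_{i,j}$ is still unknown after this. Then $(i,j)$ is first exposed by a later query. So $c_i'$ has not been returned and is not returned now, and any key now proposed for $(i,j)$ differs from $y_{i,j}$.

The decoder can therefore tell which current proposals are correct, and it knows $c_i'$ whenever that word is needed. By the definition of $L$ and by $(*)$, this determines the answer to the query and the teacher's next stage. At the end the decoder knows $Y$.

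The code is prefix-free, because its length is determined by its first two parts. That length is at most
$$2rtw+rt\ell w-g(\ell-t)w=rt\ell w+2rtw-40gtw.$$
Its expectation is at least the entropy in (1). Hence $40tw\,\mathbb E[g]\le4rtw$. □

### 3.5 Behaviour of a forgetful learner

**Theorem 1.** *For every integer $\gamma\ge1$ there is $\varepsilon>0$ such that the following holds for the alphabets of Section 2, all sufficiently large $n$, and $\varepsilon^{-1}\log n\le m\le n^\gamma$. There is a distribution on targets $L$ with $I_L\le n$, each with a deterministic adaptive teacher, such that for every randomized $\varepsilon\nu m$-bit learner, with probability at least $3/4$, the opening contains at least $n^\gamma$ queries or at least $\varepsilon\nu$ redundant EQs.*

*Proof:* Lemmas 1 and 2 give $I_L\le n$. For small $\varepsilon$ we have $b\ge1$, $\varepsilon\nu m\le rbtw$ and $\varepsilon\nu\le r/2$. By Lemmas 3 and 4 and Markov's inequality, with probability at least $1-2/r-1/5\ge3/4$ the event of Lemma 3 occurs and fewer than $r/2$ labels are guessed in the continuation. Assume this.

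If Phase 2 is not over after $M$ queries of the actual run, all these queries belong to the opening. Otherwise more than $r/2$ stages of Phase 2 end with the return of some $c_i'$, each at a different EQ. The hypothesis of such an EQ is disjoint from $D_i$. It therefore rejects the positive counterexample $c_i$ received in Phase 1, and the EQ is redundant. □

### 3.6 About tightness

**Theorem 2.** *Over the alphabets of Section 2, let a bound $n\ge I_L$ be given, and let all counterexamples have at most $m$ nodes. There are two deterministic learners that identify $L$ with $\mathrm{poly}(n,\log m)$ MQs and $O(\nu)$ EQs for DFTAs with at most $n$ states, such that*

*(a) the first is an $O(n\log n)$-bit learner, and*

*(b) the second is an $O(\nu m)$-bit learner and asks no redundant EQ.*

This combines known techniques, see Appendix A.1. Once $\gamma$ is large enough to admit these learners, part (a) shows that the number of redundant EQs in Theorem 1 is optimal up to a constant factor. Part (b) shows the same for the memory threshold. In particular, for $d\ge2$ the policy of GENMULTI to keep the teacher's $O(n)$ counterexamples verbatim is an asymptotically optimal way of avoiding redundant EQs.

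## 4 What one stored counterexample can save

A learner might accept redundant EQs and only aim to ask about as few EQs as a storing learner would ask the same teacher. We show that this is impossible as well.

By $L^*$ we mean Angluin's algorithm [1] and its direct extension to trees, that is, method (a) in the Appendix of [3]. It starts with $\mathrm{RED}=\{a\}$ and $E=\{\square\}$, and BLUE holds all other one-symbol extensions of RED. Before each EQ it makes the table closed and consistent. In doing so it moves a tree to RED only if its row is new, and it adds a column only to separate two RED trees. It joins all subtrees of a counterexample to RED.

### 4.1 The target

Let $b\ge100$ and $N:=(r-1)b$. Draw independent uniform keys $x_{p,i,\beta}$ for $p\in\{1,2\}$, $i\in K\setminus\{0\}$ and $1\le\beta\le b$. The *list* $W_p$ is the concatenation of the $N$ words $\#\,i\,x_{p,i,\beta}$ in a fixed order.

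Independently, draw a uniform enumeration $\pi_1,\dots,\pi_{r-1}$ of $K\setminus\{0\}$ and independent uniform pairs $(p_k,\beta_k)$. Put
$$y_k:=x_{p_k,\pi_k,\beta_k},\qquad z_k:=\pi_k\,y_k\,y_{k-1}\cdots y_1\qquad(1\le k<r),$$
and let $z_0$ be the zero label. The *tail* of a word is the part after its last $\#$, or the whole word if there is none. The target $L$ is the set of words whose tail is $\star\star$ or one of $z_0,\dots,z_{r-1}$.

A DFA for $L$ has an initial state, states $P_0,\dots,P_{r-1}$, $Z$ and $\bot$, and the intermediate states needed for the following paths. Only $P_0$ is accepting.

- From the initial state, a prefix tree of all labels leads to $P_k$ on $\pi_k$ and to $P_0$ on $z_0$.
- A path spelling $y_k$ leads from $P_k$ to $P_{k-1}$.
- The letter $\star$ leads from the initial state to $Z$, and from $Z$ to $P_0$.
- The letter $\#$ leads from every state to the initial state. All other transitions lead to $\bot$.

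This makes $O(\kappa r)$ states. Let $v$ consist of all letters of $F$ followed by $\star$, so that $v$ leads to $\bot$. Define
$$c_1:=v\,W_1\,\#\,z_0,\qquad c_2:=W_2\,\#\star\star,\qquad B_k:=\{i\,x\,y_{k-1}\cdots y_1\mid i\in K,\ x\in K^\ell\}.$$
Then $c_1,c_2\in L$ and $B_k\cap L=\{z_k\}$.

The teacher returns the first misclassified tree in a fixed order: first $c_1$, then $c_2$, then $B_1,\dots,B_{r-1}$, each ordered lexicographically, and then all other trees by size. The words named here are encoded with $O(rbw)$ nodes. If $m$ is above a suitable multiple of $n\log n$, we can choose $b=\Theta(m/(rw))$ with $b\ge100$ so that they have at most $m$ nodes.

### 4.2 The two learners

**Theorem 3.** *For every integer $\gamma\ge1$ there is $\varepsilon>0$ such that, for the alphabets of Section 2, all sufficiently large $n$, and $\varepsilon^{-1}n\log n\le m\le n^\gamma$, the targets and teachers above satisfy $I_L\le n$ and the following.*

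*(a) $L^*$ always identifies $L$ with three EQs and two counterexamples of at most $m$ nodes.*

*(b) For every randomized $\varepsilon m$-bit learner, with probability at least $3/4$, the opening contains at least $n^\gamma$ queries or at least $\varepsilon\nu$ EQs.*

As $L^*$ is deterministic, it can rebuild its table in the third round from a memo holding just $c_1$. So $O(m)$ bits suffice for (a), and the threshold in (b) is tight.

*Proof:* (a): The tree $a$ and its one-symbol extensions are not in $L$. So the first hypothesis is empty, and the teacher returns $c_1$.

Call $s$ a *$Z$-tree* if $dec(s)$ has the tail $\star$. No subtree of $enc(c_1)$ is a $Z$-tree, while $enc(v)$ is such a subtree. A context either appends a fixed word to $dec(s)$ for all $s$, or (for $d\ge2$) yields the same word for all $s$ with root $f$. The only word that separates $Z$ from $\bot$ is $\star$. Hence a column that separates a $Z$-tree from $enc(v)$ appends $\star$, and it accepts exactly the $Z$-trees.

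Such a column can be added only when a $Z$-tree is already in RED. A $Z$-tree can be moved to RED only when such a column is already present. So neither happens before the second EQ, and at that EQ all $Z$-trees have the row of $enc(v)$.

Now run the second hypothesis on $c_2$. For $d\ge2$ all letter codes are in RED, since all letters occur in $c_1$. Because $\#$ resets every state, after $W_2\#$ the hypothesis is in the row of the RED tree $enc(v\#)$. The first $\star$ leads to the row of a $Z$-tree, which is the row of $enc(v)$. The second $\star$ leads to that row again. Thus $c_2$ is rejected, and the teacher returns it.

Every state of the DFA is reached by a non-empty prefix of $c_1$ or $c_2$. So RED now reaches every state of the DFTA of Lemma 1, and every tree is equivalent under $\equiv_L$ to a RED tree. The automaton of a closed and consistent table then assigns to every tree its true row. This follows by induction, replacing direct subtrees by equivalent RED trees. The third hypothesis is therefore correct.

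(b): Choose $\varepsilon$ with $\varepsilon m\le Ntw$ and $\varepsilon\nu\le r/10$. Consider only the first $M$ queries. An MQ *reaches level $k$* if its tail ends with $y_k\cdots y_1$. An EQ reaches level $k$ if its hypothesis is correct on $c_1$, $c_2$ and $B_1,\dots,B_k$. Let $R_k$ be the round of the first query that reaches level $k$, or $\infty$ if there is none. Then $R_1\le R_2\le\cdots$.

Let $\mathcal F_k$ consist of both lists and the triples $(p_j,\pi_j,\beta_j)$ for $j\le k$. It determines whether a query reaches level $k$, and it determines the answer to every query that does not. So it determines $R_k$ and the data with which that round starts.

Suppose $R_k<\infty$. The counterexample at the start of round $R_k$, if any, is $c_1$, $c_2$, or a word in $B_1\cup\dots\cup B_k$. Let $p\in\{1,2\}$ be least such that it is not $c_p$. Replay the round for at most $M$ queries, answering an MQ 'yes' iff its tail is one of $\star\star,z_0,\dots,z_k$. Collect a set $\Lambda$ of at most $M$ keys:

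- an MQ contributes $x$ if its tail ends with $x\,y_k\cdots y_1$;
- the EQ contributes $x$ if its hypothesis contains exactly one word of $B_{k+1}$ and this word is $i\,x\,y_k\cdots y_1$.

The actual round and the replay ask the same queries up to and including the first one that reaches level $k+1$. Hence
$$R_{k+1}=R_k<\infty\ \Longrightarrow\ y_{k+1}\in\Lambda.\tag{2}$$

The set $\Lambda$ can be computed from the other list $W_{3-p}$ and an *advice string*. The advice holds the round number, the memo, $k$, the pairs $(\pi_j,y_j)$ for $j\le k$, and $O(w)$ bits naming the counterexample. For large $r$ it fits into $\varepsilon m+2r\ell w\le2Ntw$ bits, where we use $b\ge100$.

Call the lists *good* if, for both values of $p$ and every advice string, fewer than $N/4$ entries of $W_p$ have their key in the resulting set. For fixed advice and fixed $W_{3-p}$, the $N$ keys of $W_p$ fall into that set independently, each with probability at most $Mr^{-\ell}\le r^{-40t}$. So the lists fail to be good with probability at most
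$$2\cdot2^{2Ntw}\cdot2^N\cdot r^{-10Nt}\le2^{-7Ntw}.$$

Fix good lists, let $1\le k<r/2$, and condition on $\mathcal F_k$ with $R_k<\infty$. With probability $1/2$ we have $p_{k+1}=p$. In that case $(\pi_{k+1},\beta_{k+1})$ is uniform over at least $N/2$ entries of $W_p$. Hence $y_{k+1}\notin\Lambda$ with probability at least $1/4$.

Let $\xi_k=1$ if $R_k=\infty$ or $R_{k+1}>R_k$, and $\xi_k=0$ otherwise. This variable is determined by $\mathcal F_{k+1}$, and by (2) we have $\Pr[\xi_k=1\mid\mathcal F_k]\ge1/4$. So $\sum_{1\le k<r/2}\xi_k$ stochastically dominates a binomial variable with $r/2-1$ trials and success probability $1/4$. Altogether the sum is at least $r/10$ with probability $1-o(1)$.

Assume that it is. If $R_{r/2}=\infty$, the first $M$ queries belong to the opening. Otherwise at least $r/10$ rounds precede round $R_{r/2}$, and their EQs belong to the opening. □

### 4.3 The case of a representative sample

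A positive sample is *representative* if it uses every transition and ends in every accepting state of the minimal automaton without failure state ([3], Definition 9). Consider a learner with MQs but no EQs that reads the sample in passes, in a given order. Its memory is the number of bits it carries from one sample string to the next, including from one pass to the next.

**Corollary 1.** *For every integer $\gamma\ge1$ there is $\varepsilon>0$ such that the following holds for strings over four letters, all sufficiently large $n$, and $\varepsilon^{-1}n\log n\le m\le n^\gamma$. Suppose that a learner with $\varepsilon m/\log n$ bits of memory and fewer than $n^\gamma$ MQs identifies every $L$ with $I_L\le n$, with probability at least $1/2$, from every listing of a representative sample of total size at most $m$ (repetitions allowed). Then it needs $\varepsilon n/\log n$ passes in the worst case.*

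*Proof:* Use the target of Subsection 4.1. Let $G_p$ list all words $z\,\lambda\,\#\,z_0$ where $\lambda\in\Gamma$ and $z$ is a prefix of $\star$, of $z_0$, or of some $i\,x_{p,i,\beta}$. These words are in $L$, and the prefixes $z$ for $p=1,2$ together reach all states. So $G_1$ followed by $G_2$ is representative. Its size is $O(rbw^2)$. We can therefore choose $b\ge100$ such that the size is at most $m$ and $Ntw=\Theta(m/\log n)$.

Regard each half of a pass as a round that starts with $G_1$ or $G_2$ in place of a counterexample. Regard the output as the only EQ, asked in the last round. We may assume that there are at most $n\le M$ rounds. Each $G_p$ depends only on $W_p$, so the proof of Theorem 3(b) applies with $G_p$ in the role of $c_p$. With probability $1-o(1)$, either $R_{r/2}=\infty$ and the output is wrong, or there are at least $r/10$ rounds and hence at least $r/20$ passes. □

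## 5 Discussion

The remark in [3] that a counterexample may hold distinctions which cannot yet be detected is true in a strong sense. Within our parameter ranges, no processing with polynomially many MQs can shrink the stored counterexamples by more than a constant factor and still keep later hypotheses consistent with them. The repeated recourse to the sample is likewise not peculiar to GENMULTI, since by Corollary 1 every learner with polynomially many MQs and small memory has to return to it.

Theorem 3 compares learners on the same instances. It does not say that memory improves the worst-case number of EQs, which is $O(\nu)$ already for the learner of Theorem 2(a).

Three questions remain open. The teacher in Theorem 1 keeps track of its stage, and we do not know whether a teacher with a fixed order of tests can force the same bounds. The memory threshold in Corollary 1 is a factor $\log n$ below the size of the sample. Finally, we have not determined the memory needed for consistency when $m$ is superpolynomial in $n$.

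## A Appendix

### A.1 Two learners that meet the bounds

We combine the binary search of [5] with the replacement of long experiments by short ones, as in [6]. For strings we also trade EQs for MQs, as in [9], using the following result of Vasilevskii [18] and Chow [19].

> For every minimal total DFA $\mathcal A$ with $p$ states over an alphabet $\Sigma$ with $|\Sigma|\ge2$, and every $k\ge0$, there is a set of $O(p^2|\Sigma|^{k+1})$ strings such that any total DFA with at most $p+k$ states that agrees with $\mathcal A$ on this set is equivalent to $\mathcal A$.

Fix one such set $\mathit{Test}(\mathcal A)$ for $k=\lceil\log n\rceil$. Its size is polynomial in $n$.

*Proof of Theorem 2.* We maintain a complete closed table in which RED is subtree-closed and has pairwise distinct rows, BLUE holds all other one-symbol extensions, and $\square\in E$. Then $\mathcal A_T$ is a total DFTA with $|\mathrm{RED}|\le n$ states, and it assigns to each RED tree its own row.

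A misclassified tree $c$ is used for a *refinement* as follows. Go through its nodes in postorder and replace the current subtree, which lies in $\mathrm{RED}\cup\mathrm{BLUE}$, by the RED tree with the same row. The first and the last tree of the resulting sequence differ in membership. Binary search with $O(\log|c|)$ MQs finds a step from $e[\![s]\!]$ to $e[\![s']\!]$ at which membership changes. Adding $e$ to $E$ and closing the table enlarges RED. So there are fewer than $n$ refinements in the whole run.

(a): The learner refines with each counterexample from the teacher. Before an EQ it performs the following checks by MQs. Whenever one reveals a misclassified tree, it refines and starts the checks again.

1. Check $\mathcal A_T$ on $e[\![s]\!]$ for all $s\in\mathrm{RED}$ and $e\in E$. If it passes, its states are pairwise inequivalent, so it is minimal.
2. Compute a set $E'$ of at most $n$ contexts that separates all states of $\mathcal A_T$. Start with $\{\square\}$. As long as the induced partition has a class with two states, it is not a congruence, by minimality. So some class is split by a context $e[\![e']\!]$ where $e\in E'$ and $e'$ is a single symbol whose direct subtrees are $\square$ and RED trees. Add this context. When $E'$ is finished, check $\mathcal A_T$ on $e[\![s]\!]$ for all $s\in\mathrm{RED}\cup\mathrm{BLUE}$ and $e\in E'$.
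3. For $d=1$, check $\mathcal A_T$ on $\mathit{Test}(\mathcal A_T)$ and on $\mathit{Test}(\mathcal A)$, where $\mathcal A$ is the previously submitted hypothesis, if any.

When all checks succeed, replace $E$ by $E'$. By check 2 the table remains closed, the RED rows remain distinct, and the automaton is unchanged. Each element of RED or $E'$ is described by one symbol and a constant number of pointers to other elements. These $O(n\log n)$ bits form the memo. From it the next round recovers the table and the submitted hypothesis by MQs.

There are at most $n$ EQs. For $d=1$, consider successive hypotheses $\mathcal A$ and $\mathcal A'$. Both agree with $L$ on $\mathit{Test}(\mathcal A)$. Both are minimal and $\mathcal A'$ has more states, so they are inequivalent. Hence $\mathcal A'$ has more than $\log n$ additional states, and there are at most $1+n/\log n$ EQs.

The tables and checks take polynomially many MQs in $n$. RED trees have at most $2^n$ nodes, so a new context is at most $2^n$ times as big as the tree it comes from. All trees used thus have at most $m\,2^{O(n^2)}$ nodes, and each binary search takes $O(n^2+\log m)$ MQs.

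(b): Add a fourth check, on all counterexamples received so far. Then no EQ is redundant, and the bounds on the queries remain valid. As its memo the learner keeps just the list of these $O(\nu)$ counterexamples, at $O(m)$ bits each. Being deterministic, it recovers everything else by replaying the earlier rounds, which multiplies the number of MQs by at most $n$. □
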